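# Quantum Reinforcement Learning in Tabular MDPs: Lower Bounds and a Near-Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in episodic Markov decision processes with $S$ states, $A$ actions and horizon $H$. In each of $T$ episodes, the learner may query a quantum transition oracle, or its inverse, at up to $q$ of the state-action pairs that it visits. Known algorithms have regret polylogarithmic in $T$ but quadratic in $S$, and the optimal dependence on $S$ and $H$ has remained open. We show that for all $1\le q\le H$ and $H\ge4\log_2S$, the minimax regret is
$$\widetilde\Theta\Big(\min\Big\{HT,\ \sqrt{SAH^3T},\ SAH^2+\frac{SAH^{5/2}}{q}\Big\}\Big).$$
With one query per episode, this replaces the previous bound $\widetilde O(S^2AH^3)$ by the optimal $\widetilde\Theta(SAH^{5/2})$. With $\sqrt H$ queries per episode the regret is $\widetilde\Theta(SAH^2)$, and further queries save only logarithmic factors. Our algorithm spends its queries on rarely changing reference value functions and estimates the remainder from classical transitions. We also prove a lower bound of $\Omega(SAH^2\log(1+T/(SAH)))$, so the regret must grow with $T$ for every $q$.

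## 1 Introduction

In an episodic Markov decision process (MDP), a learner interacts with an unknown environment that has $S$ states and $A$ actions. It plays $T$ episodes of $H$ steps each, and the transition probabilities may depend on the step. In episode $t$ it follows a policy $\pi_t$ from the initial state $s_1$. Its regret is $R(T):=\sum_{t=1}^T\big(V_1^\star(s_1)-V_1^{\pi_t}(s_1)\big)$. The classical minimax regret is $\widetilde\Theta(\min\{HT,\sqrt{SAH^3T}\})$ (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024).

Wan et al. (2023) showed that bandit regret becomes logarithmic in $T$ if playing an arm gives one query to a unitary that encodes its reward distribution. Two papers carried this phenomenon over to episodic MDPs. Zhong et al. (2024) obtained regret $\widetilde O(S^2AH^3)$ with an algorithm that spends an episode on one coherent query at a classically sampled state-action pair. Ganguly et al. (2023) obtained $\widetilde O(S^2AH^2)$ with quantum feedback at every step.

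When the dependence on $T$ is polylogarithmic, the polynomial in $S$, $A$ and $H$ determines the size of the advantage, and this polynomial was unknown. One question is whether the factor $S^2$ is necessary. A classical sample can be reused for every value function, whereas a run of quantum mean estimation serves one function chosen in advance. A second question is what the right power of $H$ is, and how it depends on the number of queries in an episode. The only lower bound that we know of is the one inherited from bandits (Liu et al., 2026a).

This paper answers both questions up to logarithmic factors, for every number $q\in\{1,\dots,H\}$ of queries per episode.

### 1.1 Our Results

We start with two lower bounds. The first applies even if the learner queries at every step. The second measures the cost of having few queries.

**Theorem 1.1** (Lower bounds; informal version of Theorems 3.1 and 3.2). *Every learner has worst-case expected regret at least*
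$$\Omega\Big(SAH^2\log\Big(1+\frac{T}{SAH}\Big)\Big)\quad\text{and}\quad\Omega\Big(\min\Big\{HT,\sqrt{SAH^3T},\frac{SAH^{5/2}}q\Big\}\Big).$$

Our algorithm, Q-Ref-VI, shows that these are the only obstructions up to logarithmic factors.

**Theorem 1.2** (Regret of Q-Ref-VI; informal version of Theorem 4.4). *Q-Ref-VI has expected regret $O\big((SAH^2+SAH^{5/2}/q)\log^4(SAHT)\big)$.*

For small $T$, the learner can ignore the oracles and use the classical algorithm of Zhang et al. (2024, Theorem 1). Its regret is $\widetilde O(\min\{HT,\sqrt{SAH^3T}\})$ for every $T$. Since the first lower bound is $\Omega(\min\{HT,SAH^2\})$, we obtain the full rate.

**Corollary 1.3** (Minimax regret). *For $S\ge4$, $A\ge2$, $H\ge4\log_2S$, $T\ge2$ and $1\le q\le H$, the minimax expected regret is*
$$\widetilde\Theta\big(\min\{HT,\ \sqrt{SAH^3T},\ SAH^2+SAH^{5/2}/q\}\big).$$

Up to logarithmic factors, the quantum advantage therefore begins after $SAH(1+H/q^2)$ episodes. Table 1 lists the two extreme budgets.

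**Table 1.** Regret in tabular MDPs for $T\ge SAH^2$.

| Access | Earlier result | This work |
|---|---|---|
| Classical | $\widetilde\Theta(\sqrt{SAH^3T})$ | |
| One query per episode ($q=1$) | $\widetilde O(S^2AH^3)$ (Zhong et al., 2024) | $\widetilde\Theta(SAH^{5/2})$ |
| One query per step ($q=H$) | $\widetilde O(S^2AH^2)$ (Ganguly et al., 2023) | $\widetilde\Theta(SAH^2)$ |

### 1.2 Technical Overview

**Lower bounds.** The total variance of the optimal value function along an episode is at most $H^2$. Classically, the same minimax rate arises whether this variance sits at one step or is spread over all steps. The cost of quantum estimation is proportional to the standard deviation, so the two cases separate.

If the variance sits at one step, the MDP is a bandit with $\Theta(SAH)$ arms and rewards of size $H$. This gives the first lower bound.

If the variance is spread evenly, each step has standard deviation about $\sqrt H$. Resolving an action gap $\Delta$ then takes about $\sqrt H/\Delta$ queries, and there are about $SAH$ gaps to resolve. This occupies $SAH^{3/2}/(q\Delta)$ episodes, each with regret about $H\Delta$. The product is $SAH^{5/2}/q$.

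**Removing a factor of $S$.** Value iteration needs the mean $PV$ of a value function $V$ that keeps changing. We freeze a reference function $W$ and write $PV=PW+P(V-W)$. Queries estimate the first term, and $n$ classical transitions estimate the second. Up to logarithms, the classical error is at most
$$\frac cH\operatorname{Var}_P(V-W)+O\Big(\frac Hn\Big)$$
for a small constant $c$.

We draw $W$ at random from the value functions used at earlier visits. The accumulated variance of $V-W$ is then comparable to that of $V-V^\star$. The latter is at most $2H$ times the accumulated error, so the variance term can be absorbed. No term of order $\sqrt T$ remains.

**Allocating the queries.** The learner has to decide whether to query before it sees the rest of the trajectory. It draws an accuracy level at random and queries at the first $q$ steps whose estimates are at that level. If the budget runs out, the standard deviations of the remaining steps sum to at most $H^{3/2}$ in expectation. Charging this sum to the $q$ queries just made gives the term $SAH^{5/2}/q$.

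### 1.3 Related Work

**Quantum bandits and reinforcement learning.** Liu et al. (2026a) proved the tight logarithmic lower bound for the bandit model of Wan et al. (2023), by testing one mean against an interval of means. Our first lower bound is a direct reduction to their theorem. Our second uses their truncation device to handle expected query counts. Liu et al. (2026b) determined the dimension dependence for quantum linear bandits.

Ganguly et al. (2025) studied average-reward MDPs. Wang et al. (2021) combined variance reduction with quantum mean estimation under a generative model. Ambainis et al. (2025) studied regret when the learner also has phases of generative access. In our setting, a state-action pair can be queried only when it is visited.

**Classical reinforcement learning.** We use several classical ideas. Reference functions come from Sidford et al. (2018) and Zhang et al. (2020). Total-variance arguments for regret appear in Azar et al. (2017), and monotone bonuses in Zhang et al. (2021). Our union bound over update histories adapts the profile argument of Zhang et al. (2024). We prove the versions that we need.

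Our first hard family follows Domingues et al. (2021). The second, like the construction of Jin et al. (2018), places transition probabilities of order $1/H$ at every step.

## 2 Preliminaries

**Notation.** The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $SAHT$. For a distribution $P$ on states and a function $f$, we write $Pf$ for the mean and $\operatorname{Var}_P(f)$ for the variance.

**Episodic MDPs.** A *triple* is $x=(s,a,h)$, and there are $N:=SAH$ triples. Each has a known reward $r_x\in[0,1]$ and an unknown next-state distribution $P_x$. We abbreviate $\operatorname{Var}_x:=\operatorname{Var}_{P_x}$.

A policy $\pi$ assigns an action to each pair $(s,h)$. Its value functions are $V_h^\pi$, and the optimal ones are $V_h^\star$, with $V^\star_{H+1}=0$. We put
$$Q^\star(x):=r_x+P_xV_{h+1}^\star,\qquad \sigma(x):=\sqrt{\operatorname{Var}_x(V_{h+1}^\star)}.$$

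**Quantum transition oracles.** Each triple has a fixed unitary $\mathcal O_x$ with
$$\mathcal O_x|0\rangle=\sum_{s'}\sqrt{P_x(s')}\,|s'\rangle|\psi_{x,s'}\rangle,$$
where the $|\psi_{x,s'}\rangle$ are arbitrary unit vectors. A *query* to $x$ applies $\mathcal O_x$, its inverse, or a controlled version of either.

The learner keeps quantum memory throughout the interaction and may apply any operation that does not depend on the instance. Before episode $t$ it selects $\pi_t$, possibly at random. At step $h$ it observes $s_h$ and visits the triple $x_h$ prescribed by $\pi_t$. It may make one query to $x_h$, and the environment then draws $s_{h+1}\sim P_{x_h}$. At most $q$ queries are allowed per episode.

One can also charge an oracle call for every transition, so that a coherent query ends the observed part of the episode. This is the access used by the tabular algorithm of Zhong et al. (2024). For $q=1$ our algorithm uses nothing that an episode reveals after its query, so our bounds also hold under that convention.

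**Quantum mean estimation.** We use the following estimator, amplified by taking a median.

**Lemma 2.1** (Kothari and O'Donnell, 2023, Theorem 1.1). *Let $Y$ be a known real function of the outcome prepared by an oracle as above. For $\epsilon,\delta\in(0,1/2]$, an algorithm making $O(\epsilon^{-1}\log(1/\delta))$ queries outputs $\widehat\mu$ such that $|\widehat\mu-\mathbb EY|\le\epsilon\sqrt{\operatorname{Var}Y}$ with probability at least $1-\delta$. The variance need not be known.*

Optimistic planning calls for a one-sided version.

**Lemma 2.2** (Upper estimates). *For a known function $W$ with values in $[0,H]$, there is a procedure $\mathrm{UpperMean}(x,W,\epsilon,\delta)$ that makes a fixed number $O(\epsilon^{-1}\log(1/\delta))$ of queries and outputs $g\in\{0,1/T,2/T,\dots,H\}$. With probability at least $1-\delta$,*
$$0\le g-P_xW\le2\epsilon\sqrt{\operatorname{Var}_x(W)}+2\epsilon^2H+1/T.\tag{2.1}$$

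*Proof.* Let $v=\operatorname{Var}_x(W)$. For independent $s',s''\sim P_x$, the variable $Y=(W(s')-W(s''))^2/2$ has mean $v$ and variance at most $H^2v$. Two queries prepare it.

Apply Lemma 2.1 to $W$ and to $Y$, each with failure probability $\delta/2$. We obtain $\widehat\mu$ and, after replacing a negative value by zero, $\widehat v$ with
$$|\widehat\mu-P_xW|\le\epsilon\sqrt v,\qquad|\widehat v-v|\le\epsilon H\sqrt v.$$
The second inequality implies $|\sqrt{\widehat v}-\sqrt v|\le\epsilon H$. Hence $\widehat\mu+\epsilon(\sqrt{\widehat v}+\epsilon H)$ exceeds $P_xW$ by an amount in $[0,\,2\epsilon\sqrt v+2\epsilon^2H]$. Round it up to a multiple of $1/T$ and clip it to $[0,H]$. ∎

The value $g=H$ always satisfies (2.1) with $\epsilon=1$.

**Total variance.** The next lemma is used twice in the regret analysis.

**Lemma 2.3.** *Let $f_1,\dots,f_{H+1}$ take values in $[0,H]$ and let $b\ge0$. Suppose that $f_h(s)\le b(x)+P_xf_{h+1}$ for every triple $x=(s,a,h)$ whose action is prescribed by $\pi$. Then, starting from any state at any step $h_0$,*
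$$\mathbb E_\pi\sum_{h\ge h_0}\operatorname{Var}_{x_h}(f_{h+1})\le\|f_{H+1}\|_\infty^2+2H\,\mathbb E_\pi\sum_{h\ge h_0}b(x_h).$$
*In particular, $\mathbb E_\pi\sum_{h\ge h_0}\sigma(x_h)\le H^{3/2}$.*

*Proof.* The hypothesis gives $f_h(s)^2-(P_xf_{h+1})^2\le2Hb(x)$. Thus
$$\operatorname{Var}_x(f_{h+1})\le P_xf_{h+1}^2-f_h(s)^2+2Hb(x),$$
and the squared terms telescope in expectation. Taking $f_h=H-V_h^\star$ and $b=0$ gives $\mathbb E_\pi\sum_{h\ge h_0}\sigma(x_h)^2\le H^2$. Cauchy–Schwarz yields the last claim. ∎

## 3 Lower Bounds

This section proves the following two theorems. In both, $c>0$ is a universal constant, $T\ge1$ and $1\le q\le H$.

**Theorem 3.1** (Logarithmic lower bound). *Let $S\ge4$, $A\ge2$ and $H\ge4\log_2S$. For every learner there is an instance with*
$$\mathbb ER(T)\ge c\,SAH^2\log\big(1+T/(SAH)\big).$$

**Theorem 3.2** (Query-budget lower bound). *Let $S,A\ge2$ and $H\ge8$. For every learner there is an instance with*
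$$\mathbb ER(T)\ge c\min\big\{HT,\ \sqrt{SAH^3T},\ SAH^{5/2}/q\big\}.$$

### 3.1 Hard Instances and Proof Overview

All unknown transitions use *rotation oracles*. Fix two unit vectors $|u\rangle,|v\rangle$ with nonnegative amplitudes on disjoint sets of states, and a unitary $U$ with $U|0\rangle=|u\rangle$. The oracle with angle $\phi$ is $R_\phi U$, where $R_\phi$ rotates $|u\rangle$ toward $|v\rangle$ by $\phi$ and fixes the orthogonal complement of their span. A classical transition can be generated from one Bernoulli$(\sin^2\phi)$ bit and independent randomness.

**Tree instances.** Let $D$ be the largest integer with $2^{D+1}-1\le S-3$, and let $B=\lfloor H/4\rfloor$. The states are an initial waiting state, a complete binary tree of depth $D$, and two absorbing states called good and bad. Any other states are unreachable.

- In the waiting state, action 1 stays there at steps $h<B$. Every other choice leads to the root.
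- At an internal node, action 1 moves left and the other actions move right.
- A leaf is therefore reached at a step in $\{D+2,\dots,D+B+1\}$. Each of the resulting $K=2^DAB$ leaf triples $x$ leads to the good state with unknown probability $\mu(x)$, and otherwise to the bad state.

The reward is 1 in the good state at steps $h\ge D+B+2$, and 0 elsewhere. The rotation oracles have $|u\rangle=|\text{bad}\rangle$ and $|v\rangle=|\text{good}\rangle$.

**Survival instances.** There are $S':=S-1$ live states with reward 1, including $s_1$, and an absorbing state $\bot$ with reward 0. A live triple with angle $\phi$ moves to $\bot$ with probability $\sin^2\phi$, and otherwise to a uniformly random live state. Thus $|u\rangle$ is the uniform superposition of live states and $|v\rangle=|\bot\rangle$.

A *cell* is a pair $(s,h)$ with $s$ live and $2\le h\le\lfloor H/2\rfloor$. There are $C\ge S'H/4$ cells. Put
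$$\phi_0:=\arcsin(H^{-1/2}),\qquad\alpha:=2^{-12}\min\Big\{\frac1{\sqrt H},\sqrt{\frac{SA}T},\frac{SAH}{qT}\Big\}.$$
Each cell has a label in $\{1,\dots,A\}$. In every cell, action 1 has angle $\phi_0-\alpha$. If the label is $a\ne1$, action $a$ has angle $\phi_0-2\alpha$. All remaining live triples have angle $\phi_0$. The label is then the unique optimal action of its cell.

**Proof overview.** An episode in a tree instance involves only one unknown triple, so it can be simulated by two rounds of a quantum bandit. In a survival instance, a good policy must identify most labels. A typical triple receives only $O(T/(SA))$ visits and $O(qT/(SAH))$ queries, and we show that these cannot detect a change of angle by $2\alpha$.

### 3.2 A Testing Lower Bound with Samples and Queries

**Lemma 3.3.** *Suppose that instances 0 and 1 differ only in the angle of one triple $x$, by an amount $\beta>0$. Let $n$ and $m$ be the expected numbers of visits and queries to $x$ under instance 0. For every event $E$ determined by the learner's classical record and independent randomness,*
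$$\Pr\nolimits_0(E^c)+\Pr\nolimits_1(E)\ge\tfrac78-\beta(4\sqrt n+16m).$$

*Proof.* Let $E'$ be the event that $E$ occurs and that $x$ receives at most $16n$ visits and at most $16m$ queries. Markov's inequality gives $\Pr_0(E')\ge\Pr_0(E)-1/8$.

The event $E'$ can be decided by a test that receives $k=\lfloor16n\rfloor$ Bernoulli bits in advance and makes at most $\lfloor16m\rfloor$ queries to $x$. The test simulates the learner and rejects as soon as either budget would be exceeded. We pass from instance 0 to instance 1 in two steps.

First change the law of the bits. The two Bernoulli laws have Bhattacharyya coefficient $\cos\beta$. Their $k$-fold products are therefore within total variation distance $\sqrt{1-\cos^{2k}\beta}\le4\beta\sqrt n$.

Next fix the bits and change the oracle, using the hybrid argument of Bennett et al. (1997). After deferring measurements and padding, the test is a circuit with $\lfloor16m\rfloor$ controlled query steps. Each step changes by at most $\beta$ in operator norm. The final state changes by at most $16m\beta$ in norm, which also bounds the change in acceptance probability.

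Hence $\Pr_1(E)\ge\Pr_1(E')\ge\Pr_0(E)-1/8-\beta(4\sqrt n+16m)$. ∎

### 3.3 From Regret to Testing

*Proof of Theorem 3.2.* We use the survival instances, and begin with the cost of a wrong action.

Every live triple moves to $\bot$ with probability at most $1/H$. Any policy thus survives an episode with probability at least $1/4$. It follows that each cell is visited with probability between $1/(4S')$ and $1/S'$. It also follows that $V_{h+1}^\star(s)\ge H/8$ for live $s$ and $h\le H/2$.

In a given cell, let $\phi'$ be the optimal angle and $\phi$ the angle of another action. Then $\phi-\phi'\ge\alpha$ and $\phi_0\le\phi+\phi'\le\pi/2$, so
$$\sin^2\phi-\sin^2\phi'=\sin(\phi-\phi')\sin(\phi+\phi')\ge\frac{\alpha}{2\sqrt H}.$$
The gap in $Q^\star$ between the two actions is therefore at least $\alpha\sqrt H/16$. Since $V_1^\star(s_1)-V_1^\pi(s_1)=\mathbb E_\pi\sum_h\big(V_h^\star(s_h)-Q^\star(x_h)\big)$, we get
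$$V_1^\star(s_1)-V_1^\pi(s_1)\ge\frac{\alpha\sqrt H}{64S'}\cdot\#\{\text{cells where }\pi\text{ differs from the label}\}.\tag{3.1}$$

Draw the labels independently. Each equals 1 with probability $1/2$ and is otherwise uniform on $\{2,\dots,A\}$.

Choose a uniform cell $(s,h)$ and a uniform action $a\ge2$, and draw the labels of the other cells from this prior. Let instances 0 and 1 give the chosen cell the labels 1 and $a$, respectively. They differ only at $(s,a,h)$, with $\beta=2\alpha$. Averaged over these choices, the quantities in Lemma 3.3 satisfy
$$\mathbb En\le\frac{T}{S'(A-1)}\le\frac{4T}{SA},\qquad\mathbb Em\le\frac{2qT}{C(A-1)}\le\frac{32qT}{SAH}.$$
The second bound uses two facts. There are at most $qT$ queries in total, and conditioning on a cell's label being 1 at most doubles the expected number of queries to that cell.

Let $t$ be a uniform episode, and let $E$ be the event that $\pi_t$ selects action 1 in the chosen cell. By Lemma 3.3 and Jensen's inequality, the prior probability that $\pi_t$ is wrong in that cell is at least
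$$\frac12\Big(\frac78-16\alpha\sqrt{\frac T{SA}}-\frac{1024\,\alpha qT}{SAH}\Big)\ge\frac14.$$
By (3.1), the regret averaged over the prior is at least
$$T\cdot\frac C4\cdot\frac{\alpha\sqrt H}{64S'}\ge2^{-10}\alpha H^{3/2}T.$$
Substituting the value of $\alpha$ proves the theorem. ∎

### 3.4 The Logarithmic Lower Bound

In a quantum $K$-armed bandit, the learner selects one arm per round and applies its oracle or the inverse at most once. The canonical Bernoulli oracle of mean $\sin^2\phi$ rotates $|00\rangle$ toward $|11\rangle$ by $\phi$ and fixes $|01\rangle$ and $|10\rangle$.

**Lemma 3.4** (Liu et al., 2026a, Theorem 3.1). *There is a universal $c_0>0$ such that, for all $K\ge2$ and $n\ge1$, every $n$-round quantum bandit policy has expected regret at least $c_0K\log(1+n/K)$ on some instance with $K$ canonical Bernoulli oracles.*

*Proof of Theorem 3.1.* We use the tree instances. The assumptions give $2^D\ge S/8$, $B\ge H/8$ and $D+1\le H/4$. Hence $SAH/64\le K\le SAH$, and the number of rewarded steps is $H':=H-D-B-1\ge H/2$.

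Every policy $\pi$ reaches exactly one leaf triple $x(\pi)$ and has value $H'\mu(x(\pi))$. Each of the $K$ leaf triples is reached by some policy. Regard these triples as arms.

We simulate episode $t$ by selecting arm $x(\pi_t)$ in two bandit rounds. One round serves the learner's query at that triple, if there is one. The other prepares and measures the arm's state to generate the transition. One bandit query also implements a controlled query, since the components that must stay unchanged can be routed to the fixed vector $|01\rangle$. All other transitions are known.

The resulting bandit policy has regret $2R(T)/H'$ over $2T$ rounds. By Lemma 3.4, some instance satisfies
$$\mathbb ER(T)\ge\frac{c_0H'K}2\log\Big(1+\frac{2T}K\Big)\ge\frac{c_0}{256}\,SAH^2\log\Big(1+\frac T{SAH}\Big).\qquad∎$$

**Remark 3.5.** The proof of Theorem 3.1 still applies if, in each episode, the learner may query once every triple that $\pi_t$ reaches with positive probability. This covers running a deterministic policy coherently. The proof of Theorem 3.2 still applies if the $q$ queries may go to any classically chosen triples. Neither proof covers queries in superposition over actions.

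## 4 Value Iteration with Quantum References

Section 4.1 describes the classical estimator and Section 4.2 the algorithm. Section 4.3 establishes the accuracy of the estimates, and Section 4.4 bounds the regret. We assume $T\ge2$ and set
$$I:=\lceil\log_2T\rceil,\qquad\iota:=\log\big(14N(I+1)^2T\big),\qquad\lambda_0:=\frac1{100H}.$$
Thus $I=O(\iota)$ and $\iota=O(\log(SAHT))$.

### 4.1 A Monotone Optimistic Estimator

Let $\widehat P$ be the empirical distribution of $n$ independent samples from $P$. For $f$ with values in $[-H,H]$, define
$$F_\lambda(f):=\widehat Pf+\lambda\operatorname{Var}_{\widehat P}(f)+\frac{2\iota}{\lambda n},\qquad F(f):=\inf_{0<\lambda\le\lambda_0}F_\lambda(f).$$
Write $v=\operatorname{Var}_P(f)$. Let $Z(f)$ be the smallest $z\ge0$ for which
$$|\widehat Pf-Pf|\le\sqrt{\frac{2vz}n}+\frac{2Hz}n\quad\text{and}\quad|\operatorname{Var}_{\widehat P}(f)-v|\le\frac v2+\frac{10H^2z}n.\tag{4.1}$$

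**Lemma 4.1.**

1. *For fixed $f$, $\Pr[Z(f)>z]\le6e^{-z}$ and $\mathbb Ee^{Z(f)/2}\le7$.*
2. *If $f\le f'$ pointwise, then $F(f)\le F(f')$.*
3. *For every $0<\lambda\le\lambda_0$,*
$$\frac{2(\iota-Z(f))}{\lambda n}\le F_\lambda(f)-Pf\le2\lambda\operatorname{Var}_P(f)+\frac{2(\iota+Z(f))}{\lambda n}.$$

*Proof.* (1) Bernstein's inequality gives the first condition in (4.1), except with probability $2e^{-z}$.

Put $f_0=f-Pf$. The variable $f_0^2$ lies in $[0,4H^2]$ and has variance at most $4H^2v$. Bernstein's inequality gives, except with probability $2e^{-z}$,
$$|\widehat Pf_0^2-v|\le\sqrt{8H^2vz/n}+4H^2z/n\le v/2+8H^2z/n.$$
Hoeffding's inequality gives $(\widehat Pf_0)^2\le2H^2z/n$, except with probability $2e^{-z}$. These two bounds imply the second condition in (4.1). Integrating the tail gives $\mathbb Ee^{Z(f)/2}\le1+3\int_0^\infty e^{-z/2}\,dz=7$.

(2) The partial derivative of $F_\lambda$ with respect to $f(s)$ is $\widehat P(s)\big(1+2\lambda(f(s)-\widehat Pf)\big)$. It is nonnegative because $4\lambda H\le1$. An infimum of nondecreasing functions is nondecreasing.

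(3) Use (4.1) with $z=Z(f)$, together with $\sqrt{2vz/n}\le\lambda v/2+z/(\lambda n)$ and $2H+10\lambda H^2\le1/\lambda$. ∎

### 4.2 Algorithm

Q-Ref-VI works in $\lceil T/2\rceil$ *rounds*, and from now on $t$ indexes rounds. Each round plays one policy for a query episode and then for a sampling episode. If $T$ is odd, we analyze one extra episode, which can only increase the regret.

The visits to a triple $x$ during sampling episodes are divided into *eras* $j=0,1,\dots$, where era $j$ has $2^j$ visits. The next states observed in era $j$ form *batch* $(x,j)$. The era index never exceeds $I$.

In an era $j\ge2$, the triple uses three objects:

- the estimator $F_x$ of Section 4.1, built from batch $(x,j-1)$;
- a reference $W_x=W_{x,j}$, drawn from the value functions used in era $j-2$;
- an upper estimate $g_x$ of $P_xW_x$ with accuracy parameter $2^{-i_x}$.

We call $i_x$ the *level* of $x$. Every run of UpperMean has its own registers and is paused between queries. Nothing is read from it until it finishes.

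**Algorithm 1: Q-Ref-VI.** Initialize $j_x=i_x=0$, $g_x=H$ and $W_{x,0}=W_{x,1}=0$ for every triple $x$. In each round $t$:

1. **Plan.** Set $V_{t,H+1}=0$ and process $h=H,\dots,1$. For $x=(s,a,h)$, set $Q_t(x)=H$ if $j_x\le1$. Otherwise let $Q_t(x)$ be
$$r_x+\min\big\{F_x(V_{t,h+1}),\ g_x+F_x(V_{t,h+1}-W_x)\big\},\tag{4.2}$$
clipped to $[0,H]$. Set $V_{t,h}(s)=\max_aQ_t(s,a,h)$, and let $\pi_t$ be greedy.
2. **Query episode.** Draw $\ell$ uniformly from $\{0,\dots,I-1\}$ and follow $\pi_t$. At each of the first $q$ visited triples with $i_x=\ell$, perform the next query of $\mathrm{UpperMean}(x,W_x,2^{-\ell-1},e^{-\iota})$. If that run finishes, store its output in $g_x$ and increment $i_x$.
3. **Sampling episode.** Follow $\pi_t$ without queries. At each visited triple $x=(s,a,h)$, record the next state and the function $V_{t,h+1}$. If this completes era $j=j_x$, draw $W_{x,j+2}$ uniformly from the $2^j$ functions recorded in that era. Then increment $j_x$, reset $i_x=0$ and $g_x=H$, and discard any unfinished run at $x$.

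### 4.3 Accuracy of the Estimates

For the analysis, draw all batches $b=(x,j)$ with $0\le j\le I$ in advance, and let the sampling episodes read their entries in order. Write $Z_b$ for the function $Z$ of batch $b$. For a batch at step $h$, define
$$Z_b^\star:=\max\big\{Z_b(f-f'):\ f,f'\in\{0\}\cup\{V_{t,h+1}:t\ge1\}\big\}.$$

The functions $V_{t,h+1}$ depend on the batch through the learner's exploration, so an individual $Z_b^\star$ may be large. We only need to control their sum.

**Lemma 4.2** (Good event). *There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold.*

1. *Every completed run of UpperMean satisfies (2.1).*
2. *Whenever $x=(s,a,h)$ is in an era $j\ge2$, the batch $b=(x,j-1)$ satisfies $Z_b(V_{h+1}^\star)\le\iota$ and $Z_b(V_{h+1}^\star-W_{x,j})\le\iota$.*
3. *$\sum_bZ_b^\star=O(N\iota^3)$.*

*Proof.* There are at most $NI(I+1)$ runs. Conditional on the history at its start, each returns an incorrect value with probability at most $e^{-\iota}$.

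The reference $W_{x,j}$ is drawn before any entry of batch $(x,j-1)$ is read. By Lemma 4.1(1), property 2 therefore fails with probability at most $12N(I+1)e^{-\iota}$.

For property 3, list the changes to the inputs of the planning step in chronological order. Let $V^{(k)}$ be the result of planning after the first $k$ changes. Each entry of the list has one of two forms:

- The value $g_x$ is set to a specified element of $\{0,1/T,\dots,H\}$.
- The triple $x=(s,a,h)$ enters its next era and $g_x$ is reset. Its reference is either $0$ or $V_{h+1}^{(k)}$ for a specified earlier index $k$.

The list has at most $M:=N(I+1)^2$ entries, and every $V_t$ is one of the $V^{(k)}$. The number of possible lists is at most
$$\big(1+N(HT+M+2)\big)^M=e^{O(M\iota)}.$$

Fix any such list. It defines functions $V^{(k)}$ for every realization of the batches, whether or not the algorithm would produce that list. By induction on $k$ and backward induction on $h$, the function $V_h^{(k)}$ depends only on batches at steps $h,\dots,H$.

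For each batch $b$ at step $h$, also fix two indices that select functions from $\{0,V_{h+1}^{(0)},V_{h+1}^{(1)},\dots\}$. Let $f_b$ be the difference of the selected functions. There are at most $M$ batches, so there are at most $(M+2)^{2M}$ selections.

Conditional on the batches at later steps, the batches at step $h$ are independent and their functions $f_b$ are fixed. Integrating out the steps in the order $1,2,\dots,H$ and applying Lemma 4.1(1) gives
$$\mathbb E\exp\Big(\frac12\sum_bZ_b(f_b)\Big)\le7^M.$$

Now apply Markov's inequality and a union bound over all lists and selections. Except with probability $e^{-\iota}$, all of these sums are $O(M\iota)=O(N\iota^3)$. This includes the realized list with the maximizing selection, which proves property 3.

The three failure probabilities add up to at most $14N(I+1)^2e^{-\iota}=1/T$. ∎

For $x=(s,a,h)$, define the following quantities at the start of round $t$:
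$$e_t(x):=\big(Q_t(x)-r_x-P_xV_{t,h+1}\big)_+,\qquad u_t(x):=\operatorname{Var}_x(V_{t,h+1}-V_{h+1}^\star),\qquad\epsilon_t(x):=2^{-i_x}.$$
If $j_x\ge2$, let $b=(x,j_x-1)$ and define
$$w_t(x):=\operatorname{Var}_x(W_x-V_{h+1}^\star),\qquad y_t(x):=\frac{\iota+Z_b^\star}{2^{j_x-1}}.$$
Otherwise set $w_t(x)=y_t(x)=0$. We always have $e_t(x)\le H$ and $u_t(x)\le H^2$.

**Lemma 4.3** (Optimism and one-step error). *On $\mathcal E$, we have $Q_t\ge Q^\star$ in every round. Moreover, at every triple with $j_x\ge2$,*
$$e_t\le6\epsilon_t\sigma+4\lambda_0u_t+5\lambda_0w_t+\frac{4y_t}{\lambda_0}+\frac1T.\tag{4.3}$$

*Proof.* We prove optimism by backward induction on $h$. Triples with $j_x\le1$ have $Q_t(x)=H\ge Q^\star(x)$. For the others, suppose that $V_{t,h+1}\ge V_{h+1}^\star$. Lemmas 4.1 and 4.2 give
$$F_x(V_{t,h+1})\ge F_x(V_{h+1}^\star)\ge P_xV_{h+1}^\star,$$
$$g_x+F_x(V_{t,h+1}-W_x)\ge P_xW_x+F_x(V_{h+1}^\star-W_x)\ge P_xV_{h+1}^\star.$$
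So (4.2) is at least $Q^\star(x)\in[0,H]$. Clipping preserves this inequality and does not increase (4.2). In particular, we may bound $e_t(x)$ through either entry of the minimum. We drop $t$ and $x$ from the notation.

**Case 1: $\epsilon^2\ge y$.** Use the first entry with $\lambda=\min\{\lambda_0,\epsilon/\sigma\}$, taking $\lambda=\lambda_0$ if $\sigma=0$. Since $\operatorname{Var}_x(V_{t,h+1})\le2\sigma^2+2u$, Lemma 4.1(3) gives
$$e\le4\lambda\sigma^2+4\lambda u+\frac{2y}\lambda\le4\epsilon\sigma+4\lambda_0u+\frac{2y}{\lambda_0}+\frac{2y\sigma}\epsilon.$$
The last term is at most $2\epsilon\sigma$, so (4.3) holds.

**Case 2: $\epsilon^2<y$.** Use the second entry with $\lambda=\lambda_0$. We have $\sqrt{\operatorname{Var}_x(W_x)}\le\sigma+\sqrt w$ and $\operatorname{Var}_x(V_{t,h+1}-W_x)\le2u+2w$. By (2.1) and Lemma 4.1(3),
$$e\le2\epsilon(\sigma+\sqrt w)+2\epsilon^2H+\frac1T+4\lambda_0(u+w)+\frac{2y}{\lambda_0}.$$
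Now $2\epsilon\sqrt w\le\lambda_0w+y/\lambda_0$ and $2\epsilon^2H\le y/\lambda_0$, which gives (4.3). ∎

### 4.4 Regret Analysis

**Theorem 4.4** (Regret of Q-Ref-VI). *For every instance, every $T\ge2$ and every $1\le q\le H$,*
$$\mathbb ER(T)=O\Big(\Big(SAH^2+\frac{SAH^{5/2}}q\Big)\log^4(SAHT)\Big).$$

*Proof.* Optimism reduces the regret to the accumulated one-step error. We sum each term of (4.3) along the sampling episodes. The two variance terms contribute less than half of the accumulated error and can be moved to the left side.

Let $x_{t,1},\dots,x_{t,H}$ be the trajectory of the sampling episode in round $t$. For a quantity $f_t(x)$, write
$$\Sigma(f):=\mathbb E\sum_{t,h}f_t(x_{t,h}).$$
Let $\mathbb E_t$ denote expectation conditional on the history before round $t$.

**Step 1: Regret and total variance.** Let $\mathcal G_t$ be the event that $V_{t,h}\ge V_h^\star$ for all $h$. It is determined before round $t$ and contains $\mathcal E$, so $\sum_t\Pr(\mathcal G_t^c)\le1$.

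On $\mathcal G_t$, telescoping along $\pi_t$ gives
$$V_1^\star(s_1)-V_1^{\pi_t}(s_1)\le V_{t,1}(s_1)-V_1^{\pi_t}(s_1)\le\mathbb E_t\sum_he_t(x_{t,h}).$$
Each policy is played twice, so
$$\mathbb ER(T)\le2\Sigma(e)+2H.\tag{4.4}$$

On $\mathcal G_t$, the functions $f_h=V_{t,h}-V_h^\star$ take values in $[0,H]$, and $f_{H+1}=0$. At a triple $x=(s,a,h)$ prescribed by $\pi_t$,
$$f_h(s)\le Q_t(x)-Q^\star(x)\le e_t(x)+P_xf_{h+1}.$$
Apply Lemma 2.3 on $\mathcal G_t$, and use $u_t\le H^2$ on its complement. This yields
$$\Sigma(u)\le2H\,\Sigma(e)+H^3.\tag{4.5}$$

**Step 2: References.** The reference $W_{x,j}$ is used for at most $2^j$ sampling visits. It is drawn uniformly from the $2^{j-2}$ functions recorded in era $j-2$. Conditional on the history just before that draw, the expectation of $2^j\operatorname{Var}_x(W_{x,j}-V_{h+1}^\star)$ is therefore four times the sum of $u_t(x)$ over the visits in era $j-2$. Summing over $x$ and $j\ge2$ gives
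$$\Sigma(w)\le4\Sigma(u).\tag{4.6}$$

**Step 3: Classical estimation error.** A batch of size $n$ is used for at most $2n$ sampling visits. On $\mathcal E$, Lemma 4.2(3) gives
$$\sum_{t,h}y_t(x_{t,h})\le2\sum_b(\iota+Z_b^\star)=O(N\iota^3).\tag{4.7}$$

**Step 4: Quantum estimation error.** Fix a round $t$ and a level $i<I$, with all levels evaluated at the start of the round. Let $c_{t,i}$ be the number of level-$i$ triples on the trajectory.

Each of the first $q$ such triples has $\sigma\le H$. The step of the $q$-th one is a stopping time. By Lemma 2.3, the conditional expected sum of $\sigma$ after that step is at most $H^{3/2}$. Thus
$$\begin{aligned}\mathbb E_t\sum_{h:\ x_{t,h}\text{ has level }i}\sigma(x_{t,h})&\le H\,\mathbb E_t\min\{c_{t,i},q\}+H^{3/2}\,\mathbb E_t\mathbf 1\{c_{t,i}\ge q\}\\&\le\Big(H+\frac{H^{3/2}}q\Big)\mathbb E_t\min\{c_{t,i},q\}.\end{aligned}$$

The two episodes of a round have the same trajectory distribution, and the level $\ell$ is independent of the trajectory. No triple occurs twice in an episode. Hence the conditional expected number of queries made at level $i$ in round $t$ is exactly $\mathbb E_t\min\{c_{t,i},q\}/I$.

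Each triple starts at most one run per era while at level $i$, and that run makes $O(2^i\iota)$ queries. Consequently,
$$\sum_t\mathbb E\min\{c_{t,i},q\}=O\big(I\cdot N(I+1)\cdot2^i\iota\big)=O(2^iN\iota^3).$$

Triples at level $i$ have $\epsilon_t=2^{-i}$. Triples at level $I$ have $\epsilon_t\le1/T$ and contribute at most $H^2$ in total. Summing over the levels gives
$$\Sigma(\epsilon\sigma)=O\Big(\Big(H+\frac{H^{3/2}}q\Big)N\iota^4\Big).\tag{4.8}$$

**Step 5: Combining the bounds.** Eras 0 and 1 contain three visits per triple, so they contribute at most $3NH$ to $\Sigma(e)$. The complement of $\mathcal E$ contributes at most $H^2$. For all other visits, (4.3) and (4.7) apply. Therefore
$$\Sigma(e)\le6\Sigma(\epsilon\sigma)+4\lambda_0\Sigma(u)+5\lambda_0\Sigma(w)+O(NH\iota^3).$$

By (4.5) and (4.6), the two variance terms sum to at most
$$24\lambda_0\big(2H\Sigma(e)+H^3\big)\le\tfrac12\Sigma(e)+H^2.$$
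Since $\Sigma(e)$ is finite, we may rearrange. With (4.8), this gives $\Sigma(e)=O\big((H+H^{3/2}/q)N\iota^4\big)$. The theorem follows from (4.4). ∎

## 5 Conclusion

We determined the minimax regret of tabular episodic reinforcement learning with quantum queries at visited state-action pairs, up to logarithmic factors. The dependence on $S$ and $A$ is linear. The dependence on the horizon decreases from $H^{5/2}$ with one query per episode to $H^2$ with $\sqrt H$ queries per episode.

Two questions are left open. Our upper bound contains the fourth power of a logarithm and our lower bound the first, so the exact logarithmic dependence is undetermined. Our lower bounds also rely on actions being selected classically, and a model that permits queries in superposition over actions may have a different minimax rate.
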